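# Exact relaxations of all weighted sums for generic robust polynomial problems on smooth feasible sets: the thresholds thirty and twenty

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider nonconvex multiobjective polynomial problems under affine ellipsoidal uncertainty. The worst-case functions are assumed smooth, and the feasible set is a compact manifold, possibly with boundary, whose active constraint gradients are independent. For $m$ generic nominal objectives of degree $\eta\ge\max\{8,m\}$, we prove that the moment–SOS hierarchy has finite convergence for every weighted sum if $m\le30$ when there is no boundary, and if $m\le20$ when there is one. The order of the exact relaxation may depend on the weight. Both bounds are sharp on every such feasible set of dimension at least four. On these sets, for a single objective of degree at least 30, finite convergence fails in codimension exactly 30 or 20, respectively. The proof rests on an extension of Hilbert's theorem on ternary quartics to power series. A nonnegative analytic germ in three variables with an isolated zero is a sum of squares of formal series whenever its initial form is a quartic that has finitely many real projective zeros and is not a square.

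**Keywords** Multiobjective optimization · Robust optimization · Sums of squares · Finite convergence · Ternary quartic

**Mathematics Subject Classification** 90C29 · 90C23 · 90C46 · 14P10 · 11E25

## 1 Introduction

A basic aim of robust multiobjective polynomial optimization is to certify and compute efficient solutions by conic programming. Chuong [7] achieved this for SOS-convex data. Tinh and Chuong [19] obtained second order cone optimality conditions, duality and exact relaxations for first-order scaled diagonally dominant SOS-convex data. They also noted that their conditions can fail for other convex polynomials. We ask how far such a theory survives without convexity, when polynomial multipliers and semidefinite relaxations are allowed.

For one objective, Lasserre's hierarchy [10] has finite convergence under independent constraint gradients, strict complementarity and second order sufficiency, and hence generically. This is due to Marshall [11] and Nie [12], who build on Scheiderer's local–global principle [15]. See [9] for degree bounds at nondegenerate minimizers and [13] for relaxations of scalarized multiobjective problems. Certificates always exist on compact nonsingular surfaces [16], but not in dimension three or more [14].

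These results do not settle the multiobjective question. The weighted sums of $m$ objectives form a family with $m-1$ parameters. Such a family can contain degenerate minimizers that no small perturbation of the data removes; see Vasil'ev [20] for the classification of degenerate minima. To cover every weight, one must know in which codimension certificates first cease to exist.

We study the uncertain problem
$$\min_{x\in\mathbb R^n}\{(f_1(x,u_1),\dots,f_m(x,u_m))\mid e(x)=0,\ g_l(x,\omega_l)\le0,\ l=1,\dots,\kappa\},\tag{U}$$
where
$$f_\zeta(x,u_\zeta)=p^0_\zeta(x)+u_\zeta^Tp_\zeta(x),\qquad g_l(x,\omega_l)=h^0_l(x)+\omega_l^Th_l(x).$$
Here $p_\zeta^0,h_l^0$ are polynomials and $e,p_\zeta,h_l$ are vectors of polynomials. The parameters $u_\zeta,\omega_l$ range over ellipsoids, which we normalize to unit balls. With $F_\zeta:=p^0_\zeta+\|p_\zeta\|$ and $G_l:=h_l^0+\|h_l\|$, the robust counterpart is
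$$\min\{F(x)\mid x\in C\},\qquad C:=\{x\mid e(x)=0,\ G_l(x)\le0,\ l=1,\dots,\kappa\}.\tag{R}$$
We assume (A1) and (A2) throughout, and (A3) from Sect. 3 on.

- **(A1)** $C$ is nonempty and compact. Each vector $p_\zeta$, $h_l$ is either identically zero or has no zero on $C$.
- **(A2)** At each point of $C$, the gradients of the equations and of the active $G_l$ are linearly independent.
- **(A3)** At most one inequality is active at each point of $C$.

The second part of (A1) holds for data without uncertainty, and also when the constant terms are independent uncertain parameters. Under (A1)–(A3), $C$ is a manifold with possibly empty boundary, such as a sphere or a ball. Let $d$ be its dimension, and put
$$m^*:=\begin{cases}30&\text{if no inequality is active anywhere on }C,\\ 20&\text{otherwise.}\end{cases}$$

**Definition 1** A point $\bar x\in C$ is a *robust weak Pareto solution* of (U) if no $x\in C$ has $F(\bar x)-F(x)\in\operatorname{int}\mathbb R^m_+$. It is a *robust Pareto solution* if no $x\in C$ has $F(\bar x)-F(x)\in\mathbb R^m_+\setminus\{0\}$. It is *supported* if, for some weight $\nu\in\mathbb R^m_+\setminus\{0\}$, it solves
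$$\min\{\nu^TF(x)\mid x\in C\}.\tag{$P_\nu$}$$

For each nonzero vector $\pi$ among the $p_\zeta,h_l$, replace $\|\pi\|$ by a variable $\tau$ subject to $\tau^2=\|\pi(x)\|^2$ and $\tau\ge0$. Let $w\in\mathbb R^N$ collect $x$ and these variables, and add a ball constraint on $w$ that is never active. This identifies $C$ with a set
$$\{w\mid E(w)=0,\ s_1(w)\ge0,\dots,s_J(w)\ge0\}.$$
The active gradients remain independent, and each $F_\zeta$ becomes a polynomial in $w$. With $s_0:=1$, let $\mathcal Q$ consist of the polynomials $\sum_j\sigma_js_j+\lambda^TE$, where the $\sigma_j$ are sums of squares and $\lambda$ is a polynomial vector. Let $\mathcal Q_r$ be the subset in which all terms have degree at most $2r$.

The paper makes three contributions.

First, in Sect. 2, we extend Hilbert's theorem [8], that nonnegative ternary quartics are sums of squares, to a large class of power series (Theorem 1). This yields optimality certificates at many minimizers whose Hessian has a three-dimensional kernel. Earlier sufficient conditions for degenerate minimizers, in terms of Newton diagrams, are due to Sekiguchi [18]. The main case of our theorem requires nothing of the higher terms beyond positivity of the germ.

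Second, in Sect. 3, we fix the constraints and the uncertainty data, and let the nominal objectives $p_\zeta^0$ vary in the space $\mathbb R[x]_\eta$ of polynomials of degree at most $\eta$. If $m\le m^*$ and $\eta\ge\max\{8,m\}$, then generically every supported solution has a certificate in $\mathcal Q$, and strong duality holds at these solutions. Known two-variable results would carry this argument only to 16 and 10 objectives, respectively.

Third, in Sect. 4, we recover the supported solutions from the relaxations, and we prove that $m^*$ is sharp whenever $d\ge4$.

## 2 Sum of squares optimality conditions at degenerate solutions

Up to the end of Example 1, $x,y,z$ denote three scalar variables. Braces denote convergent power series. A *positive germ* is a convergent series that vanishes at the origin and is positive at all other nearby real points. Zeros of forms are counted projectively.

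Let $f=q+f_5+f_6+\cdots$ be the expansion of a positive germ into forms, with $q$ quartic. Then
$$f_5\text{ vanishes at each real zero of }q,\text{ and }\nabla f_5\text{ vanishes at each quadruple real zero of }q.\tag{1}$$
For the first statement, restrict $f$ to a line. For the second, move the zero to $(0:0:1)$ and substitute $(\varepsilon^3x,\varepsilon^3y,\varepsilon^2)$. The terms $xz^4,yz^4$ then have order 11 in $\varepsilon$, and all others have order at least 12.

When the variables are assigned positive degrees, the sum of the terms of lowest degree is called the *principal part*. Let $\Pi_k$ be the sum of the terms of $f$ of degree $4k$ in the grading $(k,k,2)$. If $q=x^2Q$, put
$$Q_0:=Q(0,y,z),\quad b:=\tfrac12\partial_xf_5(0,y,z),\quad c:=f_6(0,y,z),\quad\Delta:=Q_0c-b^2.$$

**Theorem 1** (Hilbert's theorem for power series) *A positive germ $f\in\mathbb R\{x,y,z\}$ with quartic initial form $q$ is a sum of squares in $\mathbb R[[x,y,z]]$ in each of the following cases.*

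- (i) *$q$ is positive definite, or $q$ has finitely many real zeros and is not a square.*
- (ii) *$q=(x^2+y^2)^2$, and either $\Pi_3$ is not a square, or $\Pi_3=q$ and $\Pi_4$ is positive definite.*
- (iii) *$q=x^2Q$, where $Q_0$ is positive definite and $\Delta\not\equiv0$.*
- (iv) *$q=x^2(x^2+y^2)$, $f$ is even in $z$, and $\Delta/y^2$ is positive definite.*

The proof needs two lemmas. We use the fact that a nonnegative element of $\mathbb R\{X,Y\}$ is a sum of two squares [2].

**Lemma 1** *Let $\varphi\in\mathbb R\{X,Y,t\}$ be nonnegative, and let $\varphi(X,Y,0)$ be a positive germ of order two. Suppose that $\varphi(X,Y,0)=\|g\|^2$, where $g$ is a vector over $\mathbb R[[X,Y]]$ with at least three entries. Then $\varphi=\|\hat g\|^2$ for a vector $\hat g$ over $\mathbb R[[X,Y,t]]$ with $\hat g(X,Y,0)=g$.*

*Proof* A superscript $0$ denotes restriction to $t=0$. We may assume $\partial_X^2\varphi(0)>0$. The Morse lemma with parameters and [2] give
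$$\varphi=v_1^2+v_2^2+v_3^2,\tag{2}$$
where $(v_1,Y,t)$ are coordinates and $v_2,v_3\in\mathbb R\{Y,t\}$. The vector $(v_2^0,v_3^0)$ is a positive power of $Y$ times a vector that is nonzero at the origin. After a rotation over $\mathbb R\{Y\}$ we therefore have $v_3^0=0$. The entries of $v:=(v_1^0,v_2^0)^T$ then form a regular sequence.

Modulo $v_1^0$, we have $\sum g_i^2=(v_2^0)^2$ in $\mathbb R[[Y]]$, so $v_2^0$ divides each $g_i$ there. Hence $g=Mv$ for a matrix $M$ over $\mathbb R[[X,Y]]$. Since $v^T(M^TM-I)v=0$ and the sequence is regular, $M^TM=I$ at the origin. Thus $g=Ov'$, where $O:=M(M^TM)^{-1/2}$ has orthonormal columns and $\|v'\|^2=\|v\|^2$.

The series $v_1^0+iv_2^0$ has order one, so it is prime in $\mathbb C[[X,Y]]$. It divides one of $v_1'\pm iv_2'$, and the quotient times its conjugate equals one. Hence $v'$ is an orthogonal transform of $v$, and $g=O'v$ for a matrix $O'$ with two orthonormal columns. Add a third orthonormal column by the Gram–Schmidt process to obtain $O''$. Then $\hat g:=O''(v_1,v_2,v_3)^T$ is as required. □

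**Lemma 2** *Give $x,y,z$ positive integer degrees $k_1,k_2,k_3$. Let $f$ be a positive germ with principal part $\Pi=\|g\|^2$, where the entries of $g$ are homogeneous of degree $\delta\le k_1+k_2+k_3$. Suppose that the zeros of $g$ in $\mathbb C^3\setminus\{0\}$ form finitely many orbits of the associated action of $\mathbb C^*$, each of one of the following types.*

- (a) *The orbit contains a real point whose nonzero coordinates have degrees with greatest common divisor one, and at which the Hessian of $\Pi$ is not zero.*
- (b) *The orbit is the $x$-axis, the grading is $(2,1,1)$, $\delta=3$, and the coefficient of $x^2$ in $\Pi$ is positive definite.*

*Then $f$ is a sum of squares in $\mathbb R[[x,y,z]]$.*

*Proof* Append zeros so that $g$ has at least three entries. Let $S:=\mathbb R[x,y,z]$ and $\mathfrak m:=(x,y,z)$. For the prime ideal $\mathfrak p$ of one of the orbits, invert the homogeneous elements outside $\mathfrak p$. Then extend scalars from the local ring of elements of degree zero to its completion. This gives a flat graded $S$-algebra $B_{\mathfrak p}$. A *local solution* is a formal sum $g^{\mathfrak p}=g+(\text{terms of higher degree})$ over $B_{\mathfrak p}$ with $\|g^{\mathfrak p}\|^2=f$.

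*Step 1: local solutions exist.* In case (a), some Laurent monomial $t$ of degree one is invertible along the orbit. Let $X,Y$ be local coordinates on the surface $t=1$, centered at its point on the orbit. Then $B_{\mathfrak p}=\mathbb R[[X,Y]][t^{\pm1}]$, and Lemma 1 applies to $f/t^{2\delta}$ and $g/t^\delta$.

In case (b), put $x=t^2$, $y=tX$, $z=tY$. Then $B_{\mathfrak p}$ consists of the elements of $\mathbb R[[X,Y]][t^{\pm1}]$ that are even under the simultaneous sign change of $X,Y,t$. The germ $\varphi:=f/t^6$ is even, and its Hessian in $\xi:=(X,Y)$ is positive definite. Its critical point $\xi=\gamma(t)$ is odd in $t$. Taylor's formula gives
$$\varphi=(\xi-\gamma)^TA(\xi-\gamma)+t^{-6}f(t^2,t\gamma(t)),$$
with $A$ even and positive definite at the origin.

Since $t\gamma(t)$ is a convergent series in $x$, the function $f(t^2,t\gamma(t))$ is a series in $x$ that is nonnegative for both signs of $x$. It is therefore a square $\chi(x)^2$, and $\chi$ has order at least two because $\varphi(0)=0$. So (2) holds with the odd series $(v_1,v_2)^T:=A^{1/2}(\xi-\gamma)$ and $v_3:=\chi(t^2)/t^3$, and $v_3^0=0$. As $g/t^3$ is odd, the matrix $M$ in the proof of Lemma 1 can be taken even. All the later matrices in that proof are then even, and $t^3\hat g$ is a local solution.

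*Step 2: a vanishing statement.* Let $K_\bullet$ be the graded Koszul complex of $g$ over $S$, and let $H_i$ be its homology; see [3] for the standard facts used here. Each $H_i$ has dimension at most one, so there is an exact sequence
$$0\to H^0_{\mathfrak m}(H_i)\to H_i\to\bigoplus_{\mathfrak p}H_i\otimes_S B_{\mathfrak p}\to H^1_{\mathfrak m}(H_i)\to0.\tag{3}$$
Compare the two spectral sequences of the Čech complex of $K_\bullet$. One has only the columns $H^0_{\mathfrak m}(H_i)$ and $H^1_{\mathfrak m}(H_i)$, and so degenerates. The other has only the row $H^3_{\mathfrak m}(K_\bullet)$. Hence $H^0_{\mathfrak m}(H_0)$ and $H^1_{\mathfrak m}(H_1)$ are subquotients of $H^3_{\mathfrak m}(K_3)$.

Since $K_3$ is a sum of copies of $S(-3\delta)$, the last module vanishes in degrees above $3\delta-k_1-k_2-k_3$. Therefore
$$H^0_{\mathfrak m}(H_0)\text{ and }H^1_{\mathfrak m}(H_1)\text{ vanish in degrees greater than }2\delta.\tag{4}$$

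*Step 3: induction.* Let $j>\delta$. Suppose that we have a polynomial vector $\hat g=g+\cdots$ such that $f-\|\hat g\|^2$ has no terms of degree below $j+\delta$. Suppose also that we have local solutions agreeing with $\hat g$ in degrees below $j$. For $j=\delta+1$ we can take $\hat g=g$.

Let $a_{\mathfrak p}$ be the part of degree $j$ of $g^{\mathfrak p}-\hat g$. Let $2\rho$ be the part of degree $j+\delta$ of $f-\|\hat g\|^2$. Then $\rho=g^Ta_{\mathfrak p}$ for every $\mathfrak p$. By (3) and (4) for $H_0$, we have $\rho=g^Ta$ for a polynomial vector $a$ of degree $j$.

Each $a-a_{\mathfrak p}$ is a Koszul cycle, of degree $j+\delta$ in $K_1\otimes B_{\mathfrak p}$. By (3) and (4) for $H_1$, we can change $a$ by a cycle so that all these cycles become boundaries. This means that $a-a_{\mathfrak p}=A_{\mathfrak p}g$, with $A_{\mathfrak p}$ skew-symmetric of degree $j-\delta>0$.

Replace $\hat g$ by $\hat g+a$, and $g^{\mathfrak p}$ by $\exp(A_{\mathfrak p})g^{\mathfrak p}$. Since $\exp(A_{\mathfrak p})$ is orthogonal, the hypothesis now holds for $j+1$. In the limit, $f=\|\hat g\|^2$. □

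*Proof of Theorem 1* (i), (ii) Choose linear coordinates in which $q^0:=q(x,y,0)$ is positive definite. Say that $f$ has *level* $k$ if it has no terms of degree below $4k$ in the grading $(k,k,2)$. In that case $\Pi_k$ is nonnegative and $\Pi_k(x,y,0)=q^0$. Initially $f$ has level 2.

*Claim 1. If $f$ has level $k$ and $\Pi_k=q^0$, then $f$ has level $k+1$.*

Let $\rho$ be the least value of $l/(4-i-j)$ over the terms $x^iy^jz^l$ of $f$ with $i+j<4$. Then $\rho>k/2$. Suppose that $\rho<(k+1)/2$, so that $2\rho$ is not an integer. The principal part for the degrees $(\rho,\rho,1)$ is then either $q^0+\alpha z^{4\rho}$ with $4\rho$ odd and $\alpha\ne0$, or $q^0+z^{3\rho}\ell(x,y)$ with $\ell\ne0$ linear. Neither is nonnegative, which proves the claim.

*Claim 2. Let $f$ have level $k$, and let $\Pi_k$ be positive definite or not a square. Then $f$ is a sum of squares, unless $\Pi_k=q^0$, possibly after a substitution $(x,y)\mapsto(x+\alpha z^{k/2},y+\beta z^{k/2})$ when $k$ is even.*

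Let $k$ be odd. Then $\Pi_k=\alpha z^{2k}+z^kq_2(x,y)+q^0$. If $\alpha=0$, nonnegativity gives $\Pi_k=q^0$. Otherwise $\Pi_k=U^2+\tilde q(x,y)$, where $U=\sqrt\alpha\,z^k+q_2/(2\sqrt\alpha)$ and $\tilde q$ is nonnegative and nonzero.

Write $\tilde q=h^2q^+$, with $h$ a product of real linear forms and $q^+$ positive definite. Write $q^+$ as a sum of squares of forms without a common zero. This gives $\Pi_k=\|g\|^2$, where the nonzero zeros of $g$ are given by $U=h=0$. Each root of $h$ yields one orbit, and the orbit has a real point because $k$ is odd. At that point $(x,y)\ne0$, and $z\ne0$ because $q^0$ is definite. Hence $\partial_zU\neq0$ and the orbit has type (a). Lemma 2 applies with $\delta=2k$.

Let $k$ be even. Then $\Pi_k=H(x,y,z^{k/2})$, where $H$ is a nonnegative ternary quartic with no real zero on the line at infinity. A nonnegative quartic with infinitely many real zeros is a square or is divisible by the square of a real linear form. So $H$ has finitely many real zeros. If one of them is quadruple, the stated substitution gives $\Pi_k=q^0$.

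Otherwise all real zeros are double. Near each of them, $H=v_1^2+v_2^2$ in an affine chart, as in the proof of Lemma 1. Let $\Gamma$ be the finite scheme defined by these ideals $(v_1,v_2)$. The same proof shows that every conic occurring in a representation of $H$ as a sum of squares contains $\Gamma$. Conversely, if $h_1,h_2,\dots$ is a basis of the conics through $\Gamma$, then $H-\varepsilon\sum h_i^2\ge0$ for small $\varepsilon>0$. By Hilbert's theorem, $H=\|g\|^2$, where the entries of $g$ span all conics through $\Gamma$.

If $\Gamma$ has length at most two, these conics have no further common zero. Suppose that $\Gamma$ is longer. The conics have no common factor, since $H$ would otherwise have infinitely many real zeros or a quadruple one. By Bézout's theorem their base scheme has length at most four, so it contains no pair of nonreal points. In both cases all common zeros are real and lie off the line at infinity. Lemma 2 applies with the grading $(k/2,k/2,1)$ and $\delta=k$. This proves Claim 2.

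Case (ii) follows from the two claims at levels 2, 3 and 4. In case (i), either Claim 2 finishes the proof at level 2, or $q$ is linearly equivalent to $q^0$. In the latter event $q^0$ is not a square, so no later $\Pi_k$ is a square, and we apply the claims repeatedly. At level $k$, the germ vanishes to order at least $2k$ along a smooth real curve. The Łojasiewicz inequality bounds this order, so the process ends with a sum of squares.

(iii) We may take $Q_0=y^2+z^2$. By (1), the principal part in the grading $(2,1,1)$ is $\Pi=x^2Q_0+2xb+c$. Hence $\Delta\ge0$. Write $\Delta=h^2\Delta^+$, with $h$ a product of real linear forms and $\Delta^+$ positive definite.

Positive semidefinite matrix polynomials in one variable are sums of squares [6]. Thus $\Pi=\|g\|^2$, and after a constant orthogonal transformation
$$g=(xy+c_1,\ xz+c_2,\ c_3,\ c_4,\dots),\qquad \Delta=(zc_1-yc_2)^2+Q_0\sum_{i\ge3}c_i^2,$$
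with binary cubics $c_i$. Apart from the $x$-axis, the orbits of zeros of $g$ correspond to the common roots of $zc_1-yc_2,c_3,c_4,\dots$. These forms are divisible by $h$ and are not all zero.

If $\deg h\ge3$, all their common roots are therefore real. If $\deg h\le2$, first represent $\Pi-\varepsilon h^2Q_0^{3-\deg h}$, which is nonnegative for small $\varepsilon>0$. Then add back the subtracted term as a sum of squares of monomial multiples of $h$. Again all common roots are real. The corresponding orbits have type (a), since $\partial_x^2\Pi=2Q_0$. The $x$-axis has type (b), so Lemma 2 applies.

(iv) We use an order unit argument in the spirit of [4]. By (1) and evenness, $y^2$ divides $b$. Put $\sigma:=x^4+(xy+b/y)^2+\Delta/y^2$. Then
$$f-\sigma\in(x^3,x^2y)\mathfrak m^2+x\mathfrak m^5+\mathfrak m^7.\tag{5}$$
Let $I$ be the set of formal series $h$ such that $\alpha\sigma-h^2$ is a sum of squares for some $\alpha>0$. Let $I_0$ be the set of those for which this holds for every $\alpha>0$.

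For any series $p$, the series $\alpha-p^2$ is a square when $\alpha>p(0)^2$. Hence $I$ and $I_0$ are ideals, and $\mathfrak mI\subset I_0$. Completing squares shows that $\varepsilon\sigma\pm h$ is a sum of squares for all $h\in II_0$ and $\varepsilon>0$.

Since $\Delta/y^2$ is a definite binary sextic, $I$ contains all cubics in $y,z$. It therefore contains $xy$ as well as $x^2$. From $(xz^2)^2=z^3\cdot zx^2\in II_0$ we get $xz^2\in I_0$. Thus $x\mathfrak m^2\subset I_0$ and $\mathfrak m^3\subset I$. By (5), $f-\sigma\in II_0$, so $f$ is a sum of squares. □

**Example 1** (The importance of the nonsquare condition) Consider
$$f=(x^2+y^2-z^3)^2+x^5+z^7.$$
Near the origin, $z^7$ is positive and dominates $x^5$ in the region $|x^2+y^2-z^3|\le(x^2+y^2)/2$. Elsewhere the square dominates both terms. So $f$ is a positive germ, and its initial form has one real zero.

Suppose that $f=\sum h_j^2$. In the grading $(3,3,2)$, each $h_j$ starts in degree at least six. Its part of degree six vanishes on the surface $x^2+y^2=z^3$, and so is a multiple of $x^2+y^2-z^3$. Setting $z=0$ and comparing quintic terms, we find that $x^2+y^2$ divides $x^5$. This is false, so $f$ is not a sum of squares.

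We now return to (R). Let $a$ solve $(P_\nu)$, and put $f:=\nu^T(F-F(a))$. By (A2), the active $s_j$ extend to analytic coordinates $(s,y)$ on $\{E=0\}$ centered at $a$. The Lagrange multipliers are the numbers $\partial f/\partial s_j(a)\ge0$.

Suppose that at most one multiplier vanishes. Set the $s_j$ with positive multipliers equal to zero, and replace the remaining one, if there is one, by $t^2$. This gives a germ $\varphi$ with an unconstrained minimum. Choose a maximal set of $y$-coordinates on which its Hessian is nonsingular, and minimize over them. The result is the *residual germ* $\psi$. It is even in $t$ and has no terms of degree below four. Taylor's formula and the Morse lemma give
$$f=\sum_js_jU_j+\sum_kY_k^2+\psi,\tag{6}$$
where the first sum runs over the positive multipliers, $U_j,Y_k\in\mathbb R\{s,y\}$ and $U_j(0)>0$. The 8-jet of $\psi$ is a rational function of the 8-jet of $\varphi$.

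**Definition 2** The solution $a$ is *mild* if at most one multiplier vanishes and, for some choice of coordinates, one of the following holds:

- $\psi$ has at most two variables;
- $\psi$ has three variables and, after a linear change, falls under one of the cases of Theorem 1, with case (iv) admitted only for $z=t$.

The hypotheses of [11, 12] correspond to a residual germ with no variables.

**Theorem 2** (Conditions for robust (weak) efficiency) *Let (A1) and (A2) hold, and let $\bar x\in C$ and $\nu\in\mathbb R^m_+\setminus\{0\}$.*

- (i) *Suppose that $\bar x$ solves $(P_\nu)$, and that $(P_\nu)$ has finitely many solutions, all mild. Then*
$$\nu^T(F-F(\bar x))\in\mathcal Q.\tag{7}$$
*This remains true after subtracting $\varepsilon\sum_{k=1}^NW_k(w_k)^2$, for some $\varepsilon>0$ and monic univariate polynomials $W_k$.*
- (ii) *If (7) holds, then $\bar x$ solves $(P_\nu)$ and is a robust weak Pareto solution. If also $\nu\in\operatorname{int}\mathbb R^m_+$, it is a robust Pareto solution.*

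*Proof* Part (ii) holds because the elements of $\mathcal Q$ are nonnegative on $C$. For (i), we combine Theorem 1 with a form of Scheiderer's local–global principle [15], whose proof we include.

Put $f:=\nu^T(F-F(\bar x))$. Let $Z\subset\mathbb R^N$ be its zero set on $C$, and let $\mathcal I$ be the $L$-th power of the vanishing ideal of $Z$. Let $W$ be a vector of generators of $\mathcal I$ that includes the polynomials $W_k:=\prod_{a\in Z}(w_k-a_k)^L$.

For large $L$, the Łojasiewicz inequality shows that $f-\|W\|^2$ still has a strict local minimum on $C$ at each $a\in Z$. It has the same multipliers and residual 8-jets as $f$. By [2] or Theorem 1, its residual germs are formal sums of squares. Splitting the squared series into even and odd parts in $t$ writes an even sum of squares as $\sigma_0(s,y)+s\sigma_1(s,y)$, with $s=t^2$. By (6), $f-\|W\|^2$ thus has a representation of the kind defining $\mathcal Q$ over each ring $\mathbb R[[w-a]]$.

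Truncation and the Chinese remainder theorem give $\sigma\in\mathcal Q$ with $f-\|W\|^2-\sigma\in\mathcal I^3$. Hence
$$f-\sigma=W^TMW,\qquad M=I\text{ on }Z,\tag{8}$$
for a symmetric polynomial matrix $M$. In particular, $f-\sigma>0$ on a punctured neighborhood of $Z$ in $C$.

Choose $\gamma>0$ with $\gamma\|W\|^4<1$ on $C$, and multiply $\sigma$ by a high even power of $1-\gamma\|W\|^4$. This preserves the form of (8) and does not increase $\sigma$ on $C$. It also makes $\sigma$ uniformly small on the rest of $C$. So we may assume $f-\sigma>0$ on $C\setminus Z$.

For large $\mu$, the matrix $M':=M+\mu(\|W\|^2I-WW^T)$ is positive definite on $C$. At each point this follows from Finsler's lemma, and compactness gives a common $\mu$. By Scherer and Hol [17], in the presence of a ball constraint, a polynomial matrix that is positive definite on $C$ equals $\sum_js_jT_j^TT_j$ modulo $E$, with polynomial matrices $T_j$. Apply this to $M'-\varepsilon I$ for small $\varepsilon>0$. Since $W^TM'W=f-\sigma$, we obtain $f-\varepsilon\|W\|^2\in\mathcal Q$. □

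**Remark 1** The restriction on the multipliers is needed. The quadratic $s_1^2+3s_1s_2+s_2^2$ is positive on the punctured quadrant. It is not of the form $\sigma_0+s_1\sigma_1+s_2\sigma_2$, as this would force it to be positive semidefinite. This is the reason for (A3).

## 3 Robust duality for generic data

We first count the germs that Theorem 1 leaves out. We use standard facts on semialgebraic dimension from [1].

**Lemma 3** *Consider the space of polynomials in three variables whose terms have degrees $4,\dots,8$.*

- (i) *The 8-jets of positive germs of order at least four that are not covered, after a linear change, by Theorem 1(i)–(iii) lie in a semialgebraic set of codimension at least 14.*
- (ii) *In the subspace of polynomials even in one variable $t$, the 8-jets of even positive germs covered neither by those cases nor by case (iv) with $z=t$ lie in a semialgebraic set of codimension at least 10.*

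*Proof* Suppose that Theorem 1(i) does not apply. Then $q=\ell^2Q$ with $\ell$ linear and $Q$ possibly zero, or $q=h^2$ with $h$ a nonsingular indefinite quadric, or $q$ is equivalent to $(x^2+y^2)^2$. In the last case $\Pi_3=\alpha z^6+z^3q_2+q$, which is a square exactly when $q_2^2=4\alpha q$.

(i) Quartics and quintics form spaces of dimensions 15 and 21.

- The quartics $\ell^2Q$ form a set of dimension 8, which gives 7 conditions. By (1), $\ell$ divides $f_5$, which gives 6 more. Theorem 1(iii) fails only if $Q_0$ is singular or $\Delta\equiv0$. The total is at least 14.
- The squares $h^2$ give 9 conditions. By (1), $h$ divides $f_5$, which gives 11 more.
- The quartics equivalent to $(x^2+y^2)^2$ form a set of dimension 5, which gives 10 conditions. By (1) there are 3 more. The equation $q_2^2=4\alpha q$ brings the total to at least 14.

(ii) Even quartics and even quintics form spaces of dimensions 9 and 12. There are four cases.

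*Case 1: $t^2$ divides $q$.* Then $q$ and $f_5$ vanish on $t=0$. These are $5+6=11$ conditions.

*Case 2: $q=\ell^2Q$ with $\ell$ independent of $t$.* Take $x=\ell$ and $z=t$. These quartics form a set of dimension 5, and $x\mid f_5$ imposes 3 conditions. This makes 7 conditions so far. Write $Q_0=\beta y^2+\gamma z^2$.

- If $\beta\gamma\ne0$, Theorem 1(iii) fails only when $\Delta\equiv0$. This determines the four coefficients of $c$, for a total of 11.
- If $\beta=0$, the coefficient of $xy$ in $Q$ vanishes too, since $Q\ge0$. Then $(0:1:0)$ is a quadruple zero, and (1) removes the term $xy^4$. The total is 10.
- If $\gamma=0$, then $(0:0:1)$ is a quadruple zero, and (1) removes $xz^4$. This makes 9 conditions. Singularity of the binary form $Q$ would be a tenth. If $Q$ is nonsingular, normalize $q$ to $x^2(x^2+y^2)$. Then Theorem 1(iv) fails only if $\Delta/y^2$ lies on the boundary of the cone of nonnegative even sextics. As $c$ is free, this is a tenth condition.

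*Case 3: $q$ has infinitely many real zeros, and Cases 1 and 2 do not apply.* Then $q=h^2$, where $h$ is even, indefinite and squarefree. Indeed, a repeated linear factor now comes with its distinct mirror image, and an odd quadric is divisible by $t$. These quartics give 5 conditions, and $h\mid f_5$ gives 6 more.

*Case 4: $q$ is equivalent to $(x^2+y^2)^2$.* These even quartics form a set of dimension 3, which gives 6 conditions. The real zero is fixed by $t\mapsto-t$, so we may take either $z$ or $x$ to be a multiple of $t$. In both situations (1) gives 2 more conditions.

If $z=t$, then $q_2=0$, and $\Pi_3$ is a square only when $\alpha=0$. If in addition the nonnegative polynomial $\Pi_4$ is not definite, its coefficient of $z^8$ is determined by its other coefficients. If $x$ is a multiple of $t$, then $q_2$ has two coefficients, and $q_2^2=4\alpha q$ determines them up to sign. In both situations the total is 10. □

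**Theorem 3** (Generic optimality conditions) *Let (A1)–(A3) hold and let $\eta\ge8$. Fix all data except the nominal objectives $p^0_\zeta\in\mathbb R[x]_\eta$.*

- (i) *For each weight $\nu$ there is a semialgebraic set $\mathcal E_\nu\subset\mathbb R[x]_\eta$, of codimension at least $\min\{\eta,m^*\}$, with the following property. If $\sum_\zeta\nu_\zeta p_\zeta^0\notin\mathcal E_\nu$, then $(P_\nu)$ has finitely many solutions, all mild.*
- (ii) *Let $m\le\min\{\eta,m^*\}$. For all $(p_1^0,\dots,p_m^0)$ outside a proper algebraic set, the conclusion of (i) holds for every weight. For these data, $\bar x\in C$ is supported if and only if (7) holds for some weight.*

*Proof* (i) The objective of $(P_\nu)$ is $p+\rho_\nu$, where $p:=\sum\nu_\zeta p^0_\zeta$ and $\rho_\nu:=\sum\nu_\zeta\|p_\zeta\|$.

Consider first the semialgebraic set of those $p$ with infinitely many minimizers. Stratify it so that the optimal value $v(p)$ is differentiable on each stratum. If $a$ is a minimizer for $p$, then $p'\mapsto p'(a)+\rho_\nu(a)-v(p')$ is nonnegative and vanishes at $p$. Hence every tangent vector $h$ to the stratum at $p$ satisfies $h(a)=dv(h)$. So $h$ takes one value at $\eta+1$ distinct points. These are $\eta$ independent conditions, and the set has codimension at least $\eta$.

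Next, cover $C$ by finitely many semialgebraic analytic charts $(s,y)$. Let $a$ range over the interior or the boundary of a chart, and let $d'$ be the dimension of this range. Fix whether $t$ occurs, and fix which $k$ of the $d'$ variables $y$ remain in $\psi$. We count conditions on the 8-jet of $\varphi$, ignoring constant terms. Since $\eta\ge8$, the affine map sending $p$ to this jet is onto the space of all jets, or of all even jets if $t$ occurs.

Stationarity in the eliminated variables imposes $d'-k$ conditions. Adding a polynomial in the residual variables to $\varphi$ adds the same polynomial to $\psi$. Hence conditions on the jet of $\psi$ contribute their full codimension. The vanishing of its terms of degrees one to three brings the count to
$$d'+\binom{k+1}2+\binom{k+2}3,$$
with $k+1$ further conditions if $t$ occurs.

If $t$ does not occur, an isolated minimizer that is not mild has $k\ge3$. For $k=3$, Lemma 3(i) gives at least $d'+16+14$ conditions. For $k\ge4$ there are already at least $d'+30$.

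If $t$ occurs, such a minimizer has $k\ge2$. For $k=2$, Lemma 3(ii) gives at least $d'+10+10$ conditions. For $k\ge3$ there are already at least $d'+20$.

Letting $a$ vary lowers the codimension by at most $d'$. We take $\mathcal E_\nu$ to be the union of all the sets obtained. It is semialgebraic jointly in $(\nu,p)$.

(ii) For fixed $\nu\ne0$, the map $(p^0_\zeta)\mapsto\sum\nu_\zeta p_\zeta^0$ is linear and onto. The preimage of $\mathcal E_\nu$ thus has codimension at least $m$. The union of these preimages over the $(m-1)$-dimensional simplex of weights is semialgebraic and has positive codimension. It therefore lies in a proper algebraic set. □

Following the pattern of [19], we associate with (R) the dual problem
$$\max\{\beta\in\mathbb R^m\mid\nu^T(F-\beta)\in\mathcal Q\text{ for some }\nu\in\mathbb R^m_+\setminus\{0\}\}.\tag{D}$$

**Corollary 1** (Robust strong and converse duality) *For the generic data of Theorem 3(ii), the weak Pareto values of (D) are exactly the boundary points of $K:=\operatorname{conv}F(C)+\mathbb R^m_+$. In particular, $\bar x\in C$ is supported if and only if $F(\bar x)$ is such a value.*

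*Proof* By Theorem 3, $\beta$ is feasible if and only if $\nu^T\beta\le\min(P_\nu)$ for some weight $\nu$. By separation, this means $\beta\notin\operatorname{int}K$. The set $K$ is closed and $K+\operatorname{int}\mathbb R^m_+\subset\operatorname{int}K$. Hence the weakly maximal feasible points are those of $\partial K$. Finally, $F(\bar x)\in\partial K$ means that $\bar x$ is supported. □

## 4 Finding robust efficient solutions via semidefinite relaxations

For $2r\ge\eta$, the relaxations of $(P_\nu)$ of order $r$ are the semidefinite programs
$$\sup\{\beta\in\mathbb R\mid\nu^TF-\beta\in\mathcal Q_r\},\tag{$D_{\nu,r}$}$$
$$\inf\{\Lambda(\nu^TF)\mid\Lambda:\mathbb R[w]_{2r}\to\mathbb R\text{ linear},\ \Lambda(1)=1,\ \Lambda\ge0\text{ on }\mathcal Q_r\}.\tag{$D^*_{\nu,r}$}$$
They satisfy $\sup(D_{\nu,r})\le\inf(D^*_{\nu,r})\le\min(P_\nu)$.

**Theorem 4** (Exact relaxations) *Let (A1)–(A3) hold, let $m\le m^*$ and $\eta\ge\max\{8,m\}$, and let the nominal objectives be generic as in Theorem 3(ii). For every weight $\nu$ there is $r(\nu)$ such that, for all $r\ge r(\nu)$:*

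- (i) *$\max(D_{\nu,r})=\min(D^*_{\nu,r})=\min(P_\nu)$;*
- (ii) *every optimal $\Lambda$ agrees on $\mathbb R[w]_r$ with a probability measure on the finite solution set of $(P_\nu)$. Its atoms are robust weak Pareto solutions, and robust Pareto solutions if $\nu\in\operatorname{int}\mathbb R^m_+$.*

*Proof* Take $r$ so large that the strengthened certificate in Theorem 2(i) and the squares $W_k^2$ lie in $\mathcal Q_r$. This gives (i).

An optimal $\Lambda$ then satisfies $\Lambda(W_k^2)=0$. By the Cauchy–Schwarz inequality, $\Lambda(W_kh)=0$ whenever $\deg h\le r$. Division by the monic polynomials $W_k(w_k)$ does not raise degrees. So on $\mathbb R[w]_r$ the functional factors through the finite-dimensional algebra $A:=\mathbb R[w]/(W_1,\dots,W_N)$.

Increase $r$ so that it exceeds $\eta$, and exceeds $2\sum_k\deg W_k$ plus the largest degree of a constraint. The induced functional on $A$ is then nonnegative on all $s_jh^2$ and zero on the multiples of the equations. Pass to the quotient of $A$ by the kernel of the form $\Lambda(hh')$. There the multiplication operators are symmetric and commute. Diagonalizing them writes $\Lambda$ as a convex combination of evaluations at real points.

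Testing with squares of interpolation polynomials shows that these points lie in $C$. Since $\Lambda$ is optimal, each of them solves $(P_\nu)$. □

The next theorem shows that neither threshold can be raised. The use of an initial form as an obstruction goes back to [14]. What has to be shown here is that the obstruction persists with exactly $m^*$ parameters.

**Theorem 5** (Sharpness) *Let (A1)–(A3) hold, with $d\ge4$ and $\eta\ge8$.*

- (i) *If $m>m^*$, there is a nonempty open set of tuples $(p_1^0,\dots,p^0_m)$, each of which has a weight $\nu\in\operatorname{int}\mathbb R^m_+$ with*
$$\inf(D^*_{\nu,r})<\min(P_\nu)\quad\text{for every }r.\tag{9}$$
- (ii) *For any $m$ and any fixed weight $\nu$, the set of polynomials $\sum\nu_\zeta p^0_\zeta$ satisfying (9) contains an analytic submanifold of $\mathbb R[x]_\eta$ of codimension $m^*$. If $\eta\ge m^*$, it is also contained in a semialgebraic set of that codimension.*

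*Proof* *Step 1: a model.* The Choi–Lam quartic
$$\xi_4^4+\xi_1^2\xi_2^2+\xi_2^2\xi_3^2+\xi_3^2\xi_1^2-4\xi_1\xi_2\xi_3\xi_4$$
is nonnegative and is not a sum of squares [5]. The cone of sums of squares is closed. Adding a small multiple of $\|\xi\|^4$ therefore gives a positive definite quartic $H$ outside that cone. It is symmetric in $\xi_1,\xi_2$, so after a linear change it is even in one variable.

If $m^*=30$, take any $a\in C$, with local coordinates $(\xi,y'')\in\mathbb R^4\times\mathbb R^{d-4}$. If $m^*=20$, take $a$ on the boundary, substitute $s=t^2$, and let $t$ be the coordinate of $\xi$ in which $H$ is even. In this second case all functions below are even in $t$.

The polynomials in $\xi$ with terms of degrees one to three form a space of dimension 34, or 23 in the even case. The derivatives of $H$ in the variables other than $t$ are linearly independent, because $H$ is definite. There are 4 of them, or 3 in the even case. A complement $V$ of their span thus has dimension $m^*$.

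Choose $\phi_0,\dots,\phi_{m^*}\in\mathbb R[x]_4$ whose 4-jets at $a$ are $H+\|y''\|^2$ and a basis of $V$, respectively. Add a large multiple of $\|x-a\|^6$ to $\phi_0$, so that it is positive on $C\setminus\{a\}$.

*Step 2: persistence.* Consider an analytic family of polynomials $\Phi_{\lambda,\theta}$ in $w$, of bounded degree, with
$$\Phi_{\lambda,0}=\phi_0+\sum_{i=1}^{m^*}\lambda_i\phi_i.$$
Let $\psi_{\lambda,\theta}(\xi)$ be obtained by minimizing locally over $y''$. We require its derivatives of orders one to three to vanish at a point $\xi^0$, which has $t=0$ in the even case.

At the origin, the linearization of this system in $(\lambda,\xi^0)$ sends $(\lambda,v)$ to the 3-jet of $\sum\lambda_i\phi_i+\partial_vH$. This map is bijective by the choice of $V$. The implicit function theorem gives analytic solutions $\lambda(\theta),\xi^0(\theta)$ for small $\theta$.

On a fixed small box around $a$, the Hessian in $y''$ stays positive definite, and the quartic Taylor form of $\psi_{\lambda,\theta}$ stays close to $H$. By Taylor's formula, the critical point over $\xi^0(\theta)$ minimizes $\Phi_{\lambda(\theta),\theta}$ on the box. On the rest of $C$, $\phi_0$ has a positive lower bound. For small $\theta$ this point is therefore a global minimizer. The initial form of its residual germ is close to $H$, and so is not a sum of squares.

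*Step 3: a gap at every order.* Put $f:=\Phi_{\lambda(\theta),\theta}-\min_C\Phi_{\lambda(\theta),\theta}$. Suppose that $f$ is a limit of elements of $\mathcal Q_r$. On $\{E=0\}$, each of these is a sum of boundedly many terms $s_jh^2$ with $\deg h\le r$.

Work in a connected chart around the minimizer. The functions $h$ are uniformly bounded on a small open subset of $C$ where all $s_j$ are bounded away from zero. They lie in a finite-dimensional space of analytic functions on the chart, so they converge along a subsequence. Hence $f$ is a sum of terms $s_jh^2$ near the minimizer.

After the substitution $s=t^2$, if it is needed, each $s_j$ is the square of an analytic germ. Restricting to the critical points in $y''$ shows that the residual germ is a sum of squares. Then so is its initial form, contrary to Step 2.

By separation, some linear functional is nonnegative on $\mathcal Q_r$ and negative at $f$. Add to it the evaluation at the minimizer, and normalize. This gives a feasible $\Lambda$ with $\Lambda(f)<0$.

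*Step 4: the objectives.* For (i), write
$$\varepsilon F=\Big(\phi_0-\sum_{i=1}^{m^*}\phi_i,\ \phi_1,\dots,\phi_{m^*},\ 0,\dots,0\Big)+\theta,$$
and use the weight $\nu=(1,1+\lambda_1,\dots,1+\lambda_{m^*},1,\dots,1)$. Then $\varepsilon\nu^TF$ is a family as in Step 2. Fix $\varepsilon>0$ so small that the contribution of the uncertainty terms to $\theta$ is small. Then $\theta$ is small for a nonempty open set of nominal objectives. For these, the weight given by $\lambda(\theta)$ is positive, and Step 3 yields (9).

For (ii), write $\varepsilon\sum\nu_\zeta p^0_\zeta=\phi_0+\sum\lambda_i\phi_i+\theta'$, with $\theta'$ in a fixed complement of the span of $\phi_1,\dots,\phi_{m^*}$. Apply Step 2 to the additive perturbation $\theta=\theta'+\varepsilon\rho_\nu$. The graph $\lambda=\lambda(\theta'+\varepsilon\rho_\nu)$ is the required submanifold. The last assertion follows from Theorems 2 and 3(i). □

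## 5 Conclusions

Under (A1)–(A3), and for generic nominal objectives of degree at least $\max\{8,m\}$, convexity is not needed for exact certificates, duality and relaxations at all supported solutions. This holds for up to thirty objectives on a manifold without boundary, and for up to twenty on a manifold with boundary. In dimension at least four, these numbers are optimal. They are the codimensions in which a quartic in four variables first appears at a minimizer, and Theorem 1 shows that no obstruction in three variables appears earlier.

The results give no bound on the relaxation order, and they do not cover unsupported Pareto solutions or nonsmooth worst-case functions. For three-dimensional feasible sets we have proved only that the thresholds are at least 30 and 20. Their exact values depend on the germs left out of Theorem 1, such as the one in Example 1.
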